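# Key Agreement over Partially Corrupted Channels with a Fixed Alphabet: The Threshold and Log-Star Round Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties with no shared randomness want to agree on a secret key. An unbounded adversary reads part of every message and alters part of it. The known interactive protocol for this task takes three rounds and uses a large alphabet. We show that over a fixed alphabet the number of rounds is governed by distributed graph colouring. Our results concern protocols with a fixed schedule in which the parties may not abort.

First, let $m$ wires each carry one symbol per round from a fixed alphabet with at least three letters, and let any strict minority of them be corrupted. Then $\Theta(\log^* m)$ rounds are necessary and sufficient for a key of $\Omega(m)$ bits with error $1/m$.

Second, for adversarial wiretap channels with per-round budgets and long rounds, we determine for every alphabet where key agreement is possible, apart from the boundary of that region.

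Third, suppose that inside this region the adversary may read more than half of the symbols and alter a fraction $1/2-\eta$. Then positive rate takes $\Theta(\log^*(1/\eta))$ rounds over every fixed non-binary alphabet, and $\eta^{-\Theta(1)}$ rounds over the binary alphabet.

## 1 Introduction

Against a computationally unlimited adversary, parties who start with independent randomness cannot create a key over a public channel, or over a channel that the adversary fully controls [12, 13]. Safavi-Naini and Wang [20] studied the intermediate case. In each round Eve reads a fraction $\rho_r$ of the symbols, adds errors to a fraction $\rho_w$, and touches a fraction $\rho$ in total. They gave a three-round protocol of rate close to $1-\rho$, over a large alphabet and under a restriction on the parameters. They asked for protocols over small alphabets, whether the restriction can be removed, and how many rounds an optimal protocol needs.

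In neighbouring models the last question has the answer two or three [5, 21, 24]. We show that over a fixed alphabet no constant suffices for all feasible parameters, even if any positive rate is acceptable.

The reason is that Eve can make Alice and Bob two adjacent nodes in a long line of copies of themselves. What she pays is the Hamming distance between the messages of consecutive copies. To exhaust her budget, consecutive copies must send different symbols in nearly every position, so they must colour the line. Conversely, colouring algorithms can be turned into protocols that resist every attack.

### 1.1 Our work

The alphabet has fixed size $q\ge2$. Formal definitions are in Section 2.

*Optimal resilience.* In the *minority channel*, each of $m$ wires carries one symbol per round, and Eve controls fewer than $m/2$ wires.

**Theorem 1.** *Fix $q\ge3$ and consider the minority channel.*

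*(a) There is a protocol with $O(\log^* m)$ rounds, a key of $\Omega(m)$ bits and error $2^{-\Omega(m)}$, even if Eve chooses new wires in every round.*

*(b) Every protocol with key set $\mathcal K$ and error $\delta$ has $\Omega\big(\log^*\frac1{3\delta+1/|\mathcal K|}\big)$ rounds, even if Eve fixes her wires in advance. In particular, a key of at least $\log m$ bits with error at most $1/m$ needs $\Omega(\log^* m)$ rounds.*

*The threshold.* For the $(\rho_r,\rho_w,\rho)$-channel we may assume $\max(\rho_r,\rho_w)\le\rho\le\min(1,\rho_r+\rho_w)$. Put
$$\theta=1-\tfrac1q,\qquad a=\min(\rho_r,\tfrac12),\qquad \sigma=(q-1)(1-\rho),\qquad \tau=a+\theta(1-2a).$$
A *family* is a sequence of protocols with vanishing error and long rounds (Definition 4).

**Theorem 2.** *Let $q\ge2$.*

*(a) If $\rho_w<\min(\sigma,\tau)$, there is a family of positive rate with $O(\log^* n)$ rounds, where $n$ is the total length.*

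*(b) If $\rho_w>\min(\sigma,\tau)$, no family produces even a one-bit key, whatever its number of rounds.*

Above $\sigma$, Eve can destroy whatever she does not read. Above $\tau$, she can make a party indistinguishable from an impostor.

*Rounds near the threshold.* Let $\mathsf{RC}$ be the least constant number of rounds of a positive-rate family, or $\infty$ if there is none.

**Theorem 3.** *Let $\eta>0$. The implied constants below depend only on $q$.*

*(a) Suppose $\rho_r>0$, $\rho>\tau$ and $\rho_w=\tau-\eta$. Then $\mathsf{RC}\ge(a/\eta-3)/4$ for $q=2$, and $\mathsf{RC}=\Omega(\log^*(a/\eta))$ for $q\ge3$.*

*(b) Suppose $\rho_w=\frac12-\eta$ and $\rho_w<\sigma$. Then $\mathsf{RC}=O(\eta^{-3}\log^2(1/\eta))$ for $q=2$, and $\mathsf{RC}=O(\log^*(1/\eta))$ for $q\ge3$.*

If $\rho_r>\frac12$, then $\tau=\frac12<\rho$. Hence for $\rho_r>\frac12$ and $\rho_w=\frac12-\eta<\sigma$,
$$\mathsf{RC}=\begin{cases}\eta^{-\Theta(1)}&\text{if }q=2,\\ \Theta(\log^*(1/\eta))&\text{if }q\ge3,\end{cases}\qquad\text{as }\eta\to0 .$$
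Examples are $q=3$ with $\rho_r=\rho=0.6$, and $q=2$ with $\rho_r=\rho=(1+\eta)/2$.

We do not optimize the rates, and we make no claim about computational efficiency.

### 1.2 Motivation and applications

A physical channel has a fixed signalling alphabet, and a network path carries a bounded amount of data per round. Three-round protocols over large alphabets place an authentication tag inside each symbol, so the symbols must grow as the error shrinks. Theorem 1(b) shows that at optimal resilience the alphabet must grow in every constant-round protocol with growing keys and vanishing error.

The bound is not caused by secrecy. Merely delivering $\Omega(m)$ bits over the minority channel, with $q\ge3$ and failure probability $1/m$, also takes $\Theta(\log^*m)$ rounds (Remark 2).

### 1.3 Relation to previous work

**Adversarial wiretap channels.** The model is that of [20]. With an additional public channel and a large alphabet, three rounds suffice [24]. For the binary alphabet, one-round codes achieve rate $1-h_2(\rho_w)-\rho_r$ [19, 23].

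The restriction in [20] can be written as $\rho_w+\rho_0<1$, where $\rho_0=\rho_r+\rho_w-\rho$ is the overlap of the read and write sets when all three budgets are met exactly. We treat the budgets as upper bounds, as the definition in [20] does, so Eve may choose a larger overlap. As $q\to\infty$, the condition $\rho_w<\tau$ becomes $\rho_w+\min(\rho_r,\rho_w)<1$. A restriction of this kind is therefore unavoidable.

**Message transmission and interactive coding.** With an honest majority of wires and unrestricted bandwidth, two rounds give perfectly secure transmission [5, 22]. Tradeoffs between rounds and resilience are known in a different model, with noiseless feedback and a total error budget [2]. Recursions of depth $\log^*n$ appear in interactive authentication [8, 15]. Section 4.3 combines such a recursion with list decoding and Orlitsky's device of naming a position where two candidates differ [17].

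**Other works.** Running a protocol on a line of copies goes back to Fischer, Lynch and Merritt [7]. The bounds for colouring a line are due to Cole and Vishkin [3], Linial [11] and Naor [14]. Lemma 2 adapts the Ramsey averaging argument of Alon and Feldheim [1] to words of unbounded length.

Section 4.2 is a form of Maurer's advantage distillation [12] (see also [9]), with Newman's sampling argument [16]. Section 4.4 borrows two ideas from distributed computing: using one coordinate per random seed [10], and splitting a graph by port numbers [18].

## 2 Definitions of Key Agreement Protocol

Logarithms are binary, $h_q$ is the $q$-ary entropy function, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most $1$. The alphabet $\Sigma$ is an abelian group of order $q$.

### 2.1 Channel Models

**Definition 1.** When a word $x\in\Sigma^m$ is sent over the *$(\rho_r,\rho_w,\rho)$-channel*, Eve reads a set $S_r$ of positions, chosen adaptively one at a time. She then chooses a vector $e$ with support $S_w$, and $x+e$ is delivered. She must respect
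$$|S_r|\le\rho_rm,\qquad |S_w|\le\rho_wm,\qquad |S_r\cup S_w|\le\rho m .$$
The budgets apply to each round separately, in both directions.

Writing gives Eve no information, so it is no loss that she reads first.

**Definition 2.** In the *minority channel*, every round has length $m\ge2$, and Eve reads and replaces the symbols in a set of fewer than $m/2$ positions. She is *static* if this set is fixed in advance, and *mobile* if she chooses it adaptively in each round.

### 2.2 Key Agreement Protocols

A protocol has $\ell$ rounds. In round $t$ a predetermined party sends a word of predetermined length $n_t$, and $n=\sum_t n_t$. A party may speak in consecutive rounds; forcing alternation at most doubles $\ell$. Alice and Bob have independent private coins and output $K_A,K_B\in\mathcal K$.

**Definition 3.** A protocol has *error* $\delta$ if, for every adversary with final view $Z$,
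$$\Pr[K_A\ne K_B]\le\delta\qquad\text{and}\qquad \mathsf{SD}\big((K_A,Z),(U_{\mathcal K},Z)\big)\le\delta .$$
Here $\mathsf{SD}$ is statistical distance, and $U_{\mathcal K}$ is uniform and independent of $Z$.

This is strong reliability in the sense of [20]: there is no abort symbol. The second condition implies that Eve guesses $K_A$ with probability at most $\delta+1/|\mathcal K|$.

**Definition 4.** A *family* is a sequence of protocols with $\delta\to0$ and $\min_t n_t/\log(2\ell)\to\infty$. It has *positive rate* if $\log|\mathcal K|=\Omega(n)$.

Some condition on the lengths is needed, because a round of length one would round Eve's budgets down to zero.

## 3 Impossibility and Round Bounds

Throughout this section, an adversary who is about to exceed a budget adds no error in that round and stops interfering.

### 3.1 Impossibility above $\sigma$

*Proof of Theorem 2(b) when $\rho_w>\sigma$.*

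**Step 1.** There is $\mu\in(0,1]$ with
$$\theta\mu<\rho_w,\qquad 1-\mu/q<\rho,\qquad 1-\mu\le\rho_r .$$
If $\rho_w>\theta$, take $\mu=1$. Otherwise $\mu_0=\rho_w/\theta$ satisfies $1-\mu_0/q<\rho$, because $\rho_w>\sigma$. It also satisfies $1-\mu_0<\rho-\rho_w\le\rho_r$. Take $\mu$ slightly below $\mu_0$.

In each round Eve reads the first $\lfloor(1-\mu)n_t\rfloor$ positions and adds uniform noise to the rest. A uniform symbol is nonzero with probability $\theta$. By Hoeffding's inequality and Definition 4, she stays within all budgets with probability $1-o(1)$.

**Step 2.** Consider the same attack with no budget check. Each listener receives the symbols Eve read, together with independent uniform symbols, which we may regard as the listener's own coins. This is a private-coin protocol whose transcript $Z_0$ is known to Eve. Hence $K_A$ and $K_B$ are independent given $Z_0$, and
$$\Pr[K_A=K_B]\le \mathbb E\,\max_k\Pr[K_A=k\mid Z_0].$$
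Therefore $1-\delta\le\delta+1/|\mathcal K|+o(1)$, which is impossible for $|\mathcal K|\ge2$. ∎

### 3.2 A line of copies

Fix an $\ell$-round protocol. For each round fix a partition $[n_t]=J_0\cup J_1\cup M$; we suppress its dependence on $t$. Arrange copies of the parties, with independent coins, in a line
$$\cdots,\ A_{-1},\ B_{-1},\ A_0,\ B_0,\ A_1,\ B_1,\ A_2,\ \cdots$$
Links $A_jB_j$ have type $0$, and links $B_jA_{j+1}$ have type $1$.

In each round every copy of the speaker computes its word. Every copy of the listener receives:

- on $J_c$, for $c=0,1$, the symbols of its neighbour across its link of type $c$;
- on $M$, fresh uniform symbols.

Let $x_t^j$ be the word sent in round $t$ by the speaker with index $j$.

For $c\in\{0,1\}$ we define an adversary $\mathsf{Adv}_c$ against the real protocol. The real parties play $A_c$ and $B_0$, which are joined by a link of type $c$. Eve simulates all the other copies. In each round she acts as follows.

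1. She reads $J_{1-c}$ and gives these symbols to the simulated neighbour of the real speaker.
2. She replaces them by the symbols sent by the simulated neighbour of the real listener.
3. She adds uniform noise on $M$ and leaves $J_c$ alone.

Without the budget check, each attack reproduces the distribution of the line exactly. We may therefore couple both attacks with one run of the line. The number of symbols written in $J_{1-c}$ is the Hamming distance on that set between $x_t^j$ and $x_t^{j+1}$, for $j=-1$ or $j=0$.

**Lemma 1.** *Suppose two legal attacks, in which the real parties play $(A_0,B_0)$ and $(A_1,B_0)$ and Eve simulates the other copies, both coincide with the line on an event $\mathcal E$. Then $\Pr[\mathcal E]\le3\delta+1/|\mathcal K|$.*

*Proof.* Apply reliability to both attacks. With probability at least $\Pr[\mathcal E]-2\delta$, the event $\mathcal E$ holds and $A_0,B_0,A_1$ output the same key. In the first attack Eve simulates $A_1$, so she guesses the real key with at least this probability. ∎

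The next lemma says that consecutive copies cannot always disagree.

**Lemma 2.** *There are $\gamma,p>0$, depending only on $q$ and $\ell$, with the following property. For any nonempty sets $I_{t,0},I_{t,1}\subseteq[n_t]$, let $\mathcal G$ be the event that, for all $t$, all $c\in\{0,1\}$ and all $j\in\{-1,0,1\}$, the words $x_t^j$ and $x_t^{j+1}$ agree on at least a fraction $\gamma$ of $I_{t,c}$. Then $\Pr[\mathcal G]\ge p$.*

*For fixed $q$, both $\log^*(1/\gamma)$ and $\log^*(1/p)$ are $O(\ell)$. For $q=2$ one can take $\gamma=1/(4\ell+3)$.*

The proof is in Appendix A.

### 3.3 The lower bounds

*Proof of Theorem 2(b) when $\rho_w>\tau$.* Take $|J_0|=|J_1|=\lfloor an_t\rfloor$, so that the reading budget holds. Fix a small $\xi>0$. Let $\mathcal N$ be the event that, in both attacks and all rounds, the noise on $M$ has weight at most $\theta|M|+\xi n_t$. Then $\Pr[\mathcal N]=1-o(1)$. On $\mathcal N$,
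$$|S_r\cup S_w|\le(\tau+\xi)n_t+2. \tag{1}$$
Since $\tau<\rho_w\le\rho$, no budget is exceeded on $\mathcal N$. Lemma 1 gives $1-o(1)\le3\delta+1/|\mathcal K|$, which is impossible for $|\mathcal K|\ge2$. ∎

*Proof of Theorem 3(a).* Consider a positive-rate family with a constant number $\ell$ of rounds. Use the same partitions, and put $I_{t,c}=J_c$. On $\mathcal G\cap\mathcal N$ we have (1) and also
$$|S_w|\le(1-\gamma)an_t+\theta|M|+\xi n_t\le(\tau-a\gamma+\xi)n_t+2 .$$
Suppose $\eta<a\gamma$. Since $\rho>\tau$, a small enough $\xi$ makes both attacks respect all budgets on $\mathcal G\cap\mathcal N$. Lemma 1 gives
$$p-o(1)\le3\delta+1/|\mathcal K|=o(1),$$
a contradiction. Hence $1/\gamma\ge a/\eta$, and Lemma 2 gives both bounds. ∎

**Remark 1.** This proof uses only $|\mathcal K|\to\infty$, and not positive rate.

*Proof of Theorem 1(b).* In every round use the same partition, with $M=\emptyset$, $|J_0|=\lceil m/2\rceil$ and $|J_1|=\lfloor m/2\rfloor$. Choose $z_c\in J_c$ and put $I_{t,c}=\{z_c\}$. On $\mathcal G$, in every round, the speakers with indices $-1,0,1,2$ send the same symbol at $z_0$ and the same symbol at $z_1$.

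Modify $\mathsf{Adv}_c$ so that she controls only $J_{1-c}\setminus\{z_{1-c}\}$. This is a fixed set of fewer than $m/2$ wires. Two things change, both at $z_{1-c}$.

- The real listener receives the symbol of the real speaker.
- Eve cannot pass the real speaker's symbol to the adjacent simulated listener. She gives that listener the symbol of its other neighbour instead.

Each change replaces the symbol of one speaker with index in $\{-1,0,1,2\}$ by that of another. By induction on the rounds, both modified attacks coincide with the line on $\mathcal G$. Lemmas 1 and 2 give $3\delta+1/|\mathcal K|\ge p$, and $\log^*(1/p)=O(\ell)$. ∎

## 4 Constructions

We first obtain a key with the help of three public authenticated messages. We then give two ways to deliver such messages over the corrupted channel.

### 4.1 Primitives

**List-decodable codes.** For $w<\theta$ there are $c_0>0$ and $D\ge2$ with the following property. For all large $m$, messages of $\lfloor c_0m\rfloor$ bits can be encoded in $\Sigma^m$ so that every Hamming ball of radius $wm$ contains the encodings of at most $D$ messages.

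To see this, put $g=1-h_q(w)$ and $D=\lceil2/g\rceil$. A random code of rate $g/2$ fails with probability at most $q^{m}q^{-(D+1)gm/2}<1$. For $q=2$ and $w=\frac12-\eta$, this gives $D=O(\eta^{-2})$.

To *list-send* a message is to send its encoding. If at most a fraction $w$ is altered, the receiver obtains at most $D$ candidates, one of which is correct.

**Sending one bit.** If fewer than half of the symbols can be altered, repetition sends a bit in one round with no error. Randomization goes further.

**Lemma 3.** *If $\rho_w<\tau$, one round of length $m$ carries a bit with failure probability $2^{-\Omega(m)}$, even if Eve knows the bit.*

*Proof.* We may assume $\rho_w\ge\frac12$. Then $\tau>\frac12$, so $a=\rho_r$. Encode $0$ by the zero word, and $1$ by independent uniform nonzero symbols. Decode to $0$ exactly when at least $(1-\rho_w)m$ zeros arrive. The bit $0$ is always decoded correctly.

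Suppose $1$ is sent, and Eve alters $r\le am$ positions that she has read. Given her view, each other altered position becomes zero independently with probability $1/(q-1)$. The expected number of zeros is at most
$$r+\frac{\rho_wm-r}{q-1}\le\frac{\rho_w+(q-2)a}{q-1}\,m .$$
The last coefficient is less than $1-\rho_w$ exactly when $\rho_w<\tau$. Hoeffding's inequality completes the proof. ∎

**Colouring a line** [3]. For every $Q\ge2$ there are $d=O(\log^*Q)$ and $\phi:[Q]^d\to\{0,1,2\}$ such that $\phi(y_1,\dots,y_d)\ne\phi(y_2,\dots,y_{d+1})$ whenever $y_1,\dots,y_{d+1}$ are distinct.

**Privacy amplification** [4]. Suppose $C$ has average min-entropy $k$ given $Z$, and a further $r$ bits are revealed. Then a public random 2-universal hash of $C$ to $s$ bits is within statistical distance $2^{-(k-r-s)/2}$ of uniform, given all this information. For $C\in\{0,1\}^L$, the hash function can be described in $O(L)$ bits.

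### 4.2 Key Agreement with Public Discussion

**Lemma 4.** *Let $\rho_w<\sigma$. One channel round of length $N$, followed by three public authenticated messages of $O(N)$ bits, gives a key of $\Omega(N)$ bits with error $2^{-\Omega(N)}$.*

*Proof.* Choose $\rho_w/(q-1)<\beta<\alpha<1-\rho$. Choose an integer $b$ so large that $2\beta^b<\frac12$ and $h_2(2\beta^b)\le\alpha^b/3$. Then choose $\xi>0$ with $(\rho_w^b+\xi)/(q-1)^b<\beta^b$. Put $L=\lfloor N/b\rfloor$.

A *blocking* is a sequence of $L$ disjoint $b$-subsets of $[N]$. Let $G,E\subseteq[N]$ satisfy $|G|\ge(1-\rho)N$ and $|E|\le\rho_wN$. Call a blocking *typical* for $(G,E)$ if at least $\alpha^bL$ blocks lie inside $G$ and at most $(\rho_w^b+\xi)L$ lie inside $E$.

By the bounded-differences inequality for random permutations, a uniform blocking is typical except with probability $2^{-\Omega(N)}$. Sample $2^N$ blockings independently. For a fixed pair $(G,E)$, the atypical fraction exceeds its mean by $2^{-N/4}$ with probability at most $\exp(-2^{N/2})$. There are at most $4^N$ pairs. So we can fix a list of $2^N$ blockings in which, for every pair, only a fraction $2^{-\Omega(N)}$ is atypical.

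> **Protocol 1.**
>
> 1. Alice sends a uniform $X\in\Sigma^N$ over the channel, and Bob receives $Y$.
> 2. Alice announces a random blocking from the list. Write $X_i,Y_i$ for the restrictions to block $i$. For each $i$ she picks a uniform bit $C_i$ and a *decoy*, uniform among the words that differ from $X_i$ in every position. She announces $(w_i^0,w_i^1)$, where $w_i^{C_i}=X_i$ and the other word is the decoy.
> 3. Bob announces the blocks with $Y_i\in\{w_i^0,w_i^1\}$, and for these he defines $C'_i$ by $Y_i=w_i^{C'_i}$. On all other blocks both parties set their bits to $0$.
> 4. Alice announces the syndrome of $C$ in a binary linear code of length $L$, distance greater than $2\beta^bL$, and redundancy at most $h_2(2\beta^b)L+1$. She also announces a hash function with $\lfloor\alpha^bL/3\rfloor$ output bits.
> 5. Bob replaces $C'$ by a nearest word with that syndrome. Both parties output the hash of their string.

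The code exists by the Gilbert–Varshamov bound. Let $G$ be the complement of $S_r\cup S_w$, and let $E=S_w$. The blocking is chosen after Eve acts, so we may assume it is typical for $(G,E)$.

**Reliability.** We have $C_i\ne C'_i$ only if $Y_i$ equals the decoy. This requires block $i$ to lie inside $E$. For such blocks it happens independently with probability $(q-1)^{-b}$. Except with probability $2^{-\Omega(N)}$, there are at most $\beta^bL$ disagreements, and Bob recovers $C$.

**Secrecy.** Given Eve's view of Step 1, the unread symbols of $X$ are independent and uniform. In a block inside $G$, the joint distribution of $X_i$ and its decoy is invariant under exchanging them. So the announced pair is independent of $C_i$. Such a block is always accepted.

Give Eve all the data of the other blocks. After Step 3, the bits of the blocks inside $G$ are still independent and uniform, so $C$ has min-entropy at least $\alpha^bL$. The syndrome has at most $\alpha^bL/3+1$ bits, and privacy amplification applies. ∎

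**Removing the public channel.** Suppose a transmission protocol uses only the message and fresh coins, and delivers every message with failure probability at most $\delta'$, even if Eve knows the message. Use it for the three announcements. An adversary against Protocol 1 can simulate each transmission herself from the announced message, and the two executions coincide until a transmission fails. So the error grows by $O(\delta')$.

### 4.3 Transmission in $O(\log^*k)$ Rounds

Assume that list-sending and one-bit transmission are available. Put $k'=D^2\lceil\log k\rceil$. Fix $k_0$ such that $k'\le\log^2k<k$ for all $k>k_0$.

> **Protocol 2** (sending $u\in\{0,1\}^k$). If $k\le k_0$, send the bits one at a time. Otherwise:
>
> 1. The sender list-sends $u$.
> 2. The receiver chooses $D^2$ positions such that any two candidates differ in one of them. He sends their $k'$-bit description back, using Protocol 2 recursively.
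> 3. The sender sends the bits of $u$ in these positions, one at a time. The receiver outputs the candidate that matches.

If every single bit is delivered correctly, the output is correct by induction. The recursion has depth $O(\log^*k)$, and each level adds $1+D^2$ rounds. Every round after the first carries $O(\log k)$ bits.

*Proof of Theorem 2(a).* Since $\rho_w<\tau\le\theta$, both primitives are available. Pad the three announcements of Protocol 1 to a common length $k=\Theta(N)$, and send them by Protocol 2. Give its first round length $\Theta(k)$, and every other round length $\lceil k/\log k\rceil$. The total length is $\Theta(N)$, there are $O(\log^*N)$ rounds, and the error is $2^{-\Omega(N/\log N)}$. ∎

*Proof of Theorem 1(a).* A mobile minority adversary respects $\rho_r=\rho_w=\rho=\frac12$. For $q\ge3$ we have $\frac12<\sigma$ and $\frac12<\theta$, and repetition delivers bits with no error. Run Protocol 1 with $N=m$. Cut each announcement into $O(1)$ pieces of $\lfloor c_0m\rfloor$ bits, and send each piece by Protocol 2 with all rounds of length $m$. ∎

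**Remark 2.** Fix $q\ge3$. In the same way, any $\ell$-round protocol that delivers $\Omega(m)$ bits over the minority channel with failure probability $1/m$ gives key agreement in $O(\ell)$ rounds with error $O(1/m)$. By Theorem 1(b), $\ell=\Omega(\log^*m)$. So Protocol 2 is optimal there, up to a constant factor.

### 4.4 Transmission in a Constant Number of Rounds

Now let $\rho_w=\frac12-\eta$. Order $\{0,1\}^k$ lexicographically. The gap $\eta$ lets us use a colouring that is proper in most positions instead of all.

**Lemma 5.** *There is $d\ge2$, with $d=O(1/\eta)$ for $q=2$ and $d=O(\log^*(1/\eta))$ for $q\ge3$, such that the following holds. For all $k$ and all $m\ge(d+1)k/\eta^2$, some map $F$ from increasing $d$-tuples in $\{0,1\}^k$ to $\Sigma^m$ satisfies*
$$\mathrm{dist}\big(F(u_1,\dots,u_d),F(u_2,\dots,u_{d+1})\big)>2\rho_wm\qquad\text{whenever }u_1<\dots<u_{d+1}.$$

The proof is in Appendix B.

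A general adversary need not arrange her impostors in a line. She may present up to $D$ candidates in every round, with branching histories. The following definition records these histories.

A *state of level $0$* is a string in $\{0,1\}^k$, and $u\to u'$ means $u<u'$. A *state of level $r\ge1$* is a pair $s=(T(s),H(s))$ of lists of states of level $r-1$, of total length at most $D$, such that
$$v\to v'\quad\text{for all }v\in T(s),\ v'\in H(s). \tag{2}$$
At level $r\ge1$, we write $s\to s'$ if $H(s)$ and $T(s')$ have a common entry.

By induction $s\to s$ never holds, so the two lists of a state are disjoint. For fixed $r$ and $D$, a state has a description of $O(k)$ bits. Put $R=d-1$.

**Lemma 6.** *For $m$ as in Lemma 5, there is a set of $2^{O(R\log D)}$ maps, called queries, from states of level $R$ to $\Sigma^m$ with the following property. Whenever $v\to v'$, some query $f$ has $\mathrm{dist}(f(v),f(v'))>2\rho_wm$.*

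The proof is in Appendix C. The number of queries does not depend on $k$, so a query can be named one bit at a time.

> **Protocol 3** (sending $u\in\{0,1\}^k$). The sender list-sends $u$. The parties then repeat the following $\lceil\log D\rceil$ times.
>
> 1. The sender sets $s_0=u$. The receiver lets $T(s_1)$ and $H(s_1)$ be the lower and upper halves of his remaining candidates.
> 2. For $r=1,\dots,R$, the holder of $s_r$ list-sends it. The other party, who holds $s_{r-1}$, forms $s_{r+1}$ from those decoded candidates $v$ that are states of level $r$:
> $$T(s_{r+1})=(v: s_{r-1}\in H(v)),\qquad H(s_{r+1})=(v: s_{r-1}\in T(v)).$$
> 3. Call the holder of $s_{R+1}$ the *judge*. The following is done $D-1$ times.
>    - The judge picks undeleted entries $v\in T(s_{R+1})$ and $v'\in H(s_{R+1})$, and names a query $f$ given by Lemma 6, bit by bit.
>    - The other party sends $f(s_R)$.
>    - The judge deletes $v$ if the received word is farther than $\rho_wm$ from $f(v)$, and deletes $v'$ otherwise.
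>
>    Once one list is empty, the remaining repetitions use dummy messages and delete nothing.
> 4. The judge sends one bit saying which list is nonempty. From it the receiver determines which half contains $u$, and discards the other.

**Reliability.** We claim that each $s_{r+1}$ is a state and has $s_r$ as an entry. This is clear for $r=0$. For $r\ge1$, take $v\in T(s_{r+1})$ and $v'\in H(s_{r+1})$. Then $s_{r-1}$ lies in both $H(v)$ and $T(v')$, so (2) holds. The true state $s_r$ is a decoded candidate and has $s_{r-1}$ as an entry, so it is kept. Moreover,
$$s_r\in T(s_{r+1})\iff s_{r-1}\in H(s_r). \tag{3}$$

Step 3 never deletes $s_R$. If $s_R=v$, the received word is within $\rho_wm$ of $f(v)$. If $s_R=v'$, the triangle inequality puts it farther than $\rho_wm$ from $f(v)$.

After $D-1$ repetitions, the only nonempty list is therefore the one containing $s_R$. By (3), this tells the receiver which list of $s_1$ contains $u$. After $\lceil\log D\rceil$ halvings only $u$ remains. Single bits are sent by repetition, so Protocol 3 never fails.

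*Proof of Theorem 3(b).* Protocol 3 has $O(Dd\log^2D)$ rounds, and all of them can be given the same length $\Theta(k)$. Combined with Protocol 1, it gives a positive-rate family with $O(Dd\log^2D)$ rounds.

For $q\ge3$, use the list-decodable code for $w=\frac12$. Then $D$ depends only on $q$, and there are $O(\log^*(1/\eta))$ rounds. For $q=2$, we have $D=O(\eta^{-2})$ and $d=O(1/\eta)$, which gives $O(\eta^{-3}\log^2(1/\eta))$ rounds. ∎

## 5 Concluding Remarks

We found the threshold for key agreement over every fixed alphabet. We also showed that, close to the impersonation threshold, the parties must solve a colouring problem. Three letters permit fast colouring of a line and two letters do not, which explains the two regimes of Theorem 3.

Several questions remain open.

First, for $q\ge3$ and $\frac12\le\rho_w<\min(\sigma,\tau)$, we use $O(\log^*n)$ rounds. We do not know whether a constant depending on the channel always suffices there.

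Second, the exponent of $1/\eta$ in the binary case is only known to lie between $1$ and $3$.

Finally, we have not determined the optimal rates, or treated an adversary with one budget for the whole protocol.

## Appendix A: Proof of Lemma 2

Let $\mathrm{Ram}_k(s;c)$ be the least $N$ such that every $c$-colouring of the $k$-subsets of $[N]$ has a monochromatic set of size $s$. The Erdős–Rado bound [6] gives
$$\log^*\mathrm{Ram}_k(s;c)=O(k+\log^*(sc)). \tag{4}$$

Let $U_j$ consist of the coins of $A_j$ and $B_j$, together with the uniform symbols they receive. The $U_j$ are independent and identically distributed. Information travels one link per round, so
$$x_t^j=f_t(U_{j-\ell},\dots,U_{j+\ell}),$$
where $f_t$ does not depend on $j$. Put $d=2\ell+1$. The *windows* of a $(d+1)$-tuple are its first $d$ entries and its last $d$ entries.

**Step 1.** We find $s\ge d+3$ and $\gamma>0$ with the following property.

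> $(*)$ For every nonempty finite $I$ and every map $g$ from increasing $d$-tuples in $[s]$ to $\Sigma^I$, some increasing $(d+1)$-tuple has windows whose images agree on at least a fraction $\gamma$ of $I$.

For $q\ge3$, take $s=\mathrm{Ram}_d(d+3;q)$. Each position of $I$ defines a $q$-colouring of the $d$-subsets, so in that position the windows of some $(d+1)$-tuple agree. Averaging over the tuples gives $(*)$ with $\gamma=s^{-(d+1)}$.

For $q=2$, take $s=2d+1$. Join two $d$-tuples by an edge if they are the windows of an increasing $(d+1)$-tuple. Sliding a window along $1,\dots,2d+1$ gives a walk of $d+1$ edges from $(1,\dots,d)$ to $(d+2,\dots,2d+1)$. Omitting the number $d+1$ gives a walk of $d$ edges with the same endpoints.

Together these form a closed walk of odd length $2d+1$. In each binary position, the ends of at least one of its edges agree. So $(*)$ holds with $\gamma=1/(2d+1)=1/(4\ell+3)$.

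**Step 2.** Put $N=\mathrm{Ram}_{d+1}(s;2\ell+1)$, and sample $U_1,\dots,U_N$. Colour an increasing tuple $(i_1,\dots,i_{d+1})$ by the first pair $(t,c)$ for which
$$f_t(U_{i_1},\dots,U_{i_d})\quad\text{and}\quad f_t(U_{i_2},\dots,U_{i_{d+1}})$$
agree on less than a fraction $\gamma$ of $I_{t,c}$. Colour it *good* if there is no such pair.

There is a monochromatic set of size $s$. By $(*)$ its colour is not a pair $(t,c)$, so it is good. Thus, for every outcome of the sampling, some increasing $(d+3)$-tuple has all three of its consecutive $(d+1)$-subtuples good.

Each fixed increasing $(d+3)$-tuple has this property with probability exactly $\Pr[\mathcal G]$. A union bound gives $\Pr[\mathcal G]\ge p:=N^{-(d+3)}$. The estimates for $\gamma$ and $p$ follow from (4). ∎

## Appendix B: Proof of Lemma 5

We first find independent, identically distributed labels $y_1,\dots,y_{d+1}$ and a $\Sigma$-valued function $\phi$ with
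$$\Pr[\phi(y_1,\dots,y_d)=\phi(y_2,\dots,y_{d+1})]\le\eta. \tag{5}$$

For $q=2$, take $d=\lceil2/\eta\rceil$ and labels uniform in $[0,1]$. Let $\phi$ be the parity of the position of the smallest label. The two values differ unless the smallest of all $d+1$ labels is first or last. This has probability $2/(d+1)\le\eta$.

For $q\ge3$, take labels uniform in $[Q]$ and the colouring $\phi$ of Section 4.1. The two values differ unless two labels coincide, which has probability at most $(d+1)^2/Q$. Since $d=O(\log^*Q)$, some $Q=O(\eta^{-2})$ gives (5).

Now, independently for each position $i\in[m]$, give every string $u\in\{0,1\}^k$ an independent label $\lambda_i(u)$. Put
$$F(u_1,\dots,u_d)_i=\phi(\lambda_i(u_1),\dots,\lambda_i(u_d)).$$
Fix an increasing $(d+1)$-tuple. By (5) and Hoeffding's inequality, the images of its two windows agree in at least $2\eta m$ positions with probability at most $e^{-2\eta^2m}$. There are at most $2^{k(d+1)}$ tuples, and $\eta^2m\ge k(d+1)$. So for some choice of labels, all the distances exceed $(1-2\eta)m=2\rho_wm$. ∎

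## Appendix C: Proof of Lemma 6

Fix a sequence of indices $\pi=(i_r,j_r)_{r=1}^R\in[D]^{2R}$. For a state $c$ of level $r$, let $T_r(c)$ be entry $i_r$ of $T(c)$, and let $H_r(c)$ be entry $j_r$ of $H(c)$. The value is $\bot$ if the entry is missing or if $c=\bot$.

For a state $s$ of level $R$, put $W_R(s)=(s)$. If $W_r(s)=(c_1,\dots,c_b)$ with $r\ge1$, put
$$W_{r-1}(s)=\big(T_r(c_1),\dots,T_r(c_b),H_r(c_b)\big).$$
Then $W_0(s)$ has $R+1=d$ entries. The *level-$r$ bits* of $s$ are the truth values of
$$T_r(c_e)\ne\bot\ \ (e\le b),\qquad H_r(c_e)\ne\bot\ \ (e\le b),\qquad H_r(c_e)=T_r(c_{e+1})\ \ (e<b).$$
They depend only on the indices of $\pi$ at levels $r$ and above. There are $O(R^2)$ such bits in all.

For each $\pi$ we include two kinds of query.

- A *bit query* selects one of these bits and returns its repetition encoding in $\Sigma^m$.
- The *window query* returns $F(W_0(s))$ if $W_0(s)$ is an increasing tuple of strings, and the zero word otherwise.

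This gives $O(R^2D^{2R})=2^{O(R\log D)}$ queries.

Let $v\to v'$. We choose $\pi$ from level $R$ downwards, maintaining a walk $c_1\to\dots\to c_{b+1}$ of states of level $r$ with
$$W_r(v)=(c_1,\dots,c_b),\qquad W_r(v')=(c_2,\dots,c_{b+1}). \tag{6}$$
At level $R$ the walk is $v\to v'$.

Suppose (6) holds at a level $r\ge1$. Since $c_1\to c_2$, we can choose $(i_r,j_r)$ so that
$$H_r(c_1)=T_r(c_2)\ne\bot. \tag{7}$$
If some level-$r$ bit differs between $v$ and $v'$, complete $\pi$ arbitrarily. The corresponding bit query gives distance $m>2\rho_wm$, and we are done.

Otherwise, by (6), each of the three kinds of bit is unchanged by a shift of one step, so it is constant along the walk. By (7), each kind is true at least once. Hence all the entries $T_r(c_e)$ and $H_r(c_e)$ exist, and $H_r(c_e)=T_r(c_{e+1})$ for all $e\le b$. By (2), we have $T_r(c_e)\to H_r(c_e)$ for every $e$. Therefore
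$$T_r(c_1)\to T_r(c_2)\to\dots\to T_r(c_{b+1})\to H_r(c_{b+1})$$
is a walk at level $r-1$. Its first $b+1$ entries form $W_{r-1}(v)$, and its last $b+1$ entries form $W_{r-1}(v')$. So (6) holds at level $r-1$.

If the process reaches level $0$, then $W_0(v)$ and $W_0(v')$ are the two windows of an increasing $(d+1)$-tuple of strings. By Lemma 5, the window query gives distance greater than $2\rho_wm$. ∎
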